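\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathbf{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Wc}{W^o}

\begin{document}

\title{A Short Proof of the Tucci--Whiting Bound for the Minimum Singular Value of Random Vandermonde Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the normalized $N\times N$ Vandermonde matrix with nodes $z_1,\ldots,z_N$ on the unit circle. For independent uniform nodes, Tucci and Whiting proved that its minimum singular value is at most $2N\exp(-C\sqrt N)$ with probability at least $1-\epsilon$ for large $N$, where $C$ is an explicit multiple of $\epsilon$. We give a short proof. One test vector and Jensen's inequality show that, for all nodes on the circle, the minimum singular value is at most $2\exp(-|z_1+\cdots+z_N|/2)$. The central limit theorem then gives their result, without the factor $N$ and with the larger constant $C=\sqrt\epsilon/2$ for $0<\epsilon<1$. We also obtain the Brownian bridge form of their theorem, from the same test vector and one covariance computation.
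\end{abstract}

\section{Introduction}

Vandermonde matrices with nodes on the unit circle describe the sampling of a trigonometric polynomial at irregular points. Their minimum singular value measures how stably the polynomial can be recovered from its samples. Given phases $\theta_1,\ldots,\theta_N\in[0,2\pi)$, put $z_q:=e^{i\theta_q}$ and
\begin{equation}\label{eq:V}
\V:=\frac1{\sqrt N}
\begin{pmatrix}
1&\cdots&1\\
z_1&\cdots&z_N\\
\vdots&&\vdots\\
z_1^{N-1}&\cdots&z_N^{N-1}
\end{pmatrix},
\qquad
P(z):=\prod_{q=1}^N(z-z_q).
\end{equation}
We write $\lambda_1(N)$ for the minimum eigenvalue of $\V^*\V$, which is the square of the minimum singular value of $\V$.

For random phases, the limiting moments of $\V^*\V$ were computed in \cite{RD}, and the limit eigenvalue distribution and the maximum eigenvalue were studied in \cite{TW11}. In \cite{TW}, Tucci and Whiting turned to the other end of the spectrum. Their main result, for i.i.d.\ uniform phases, has two forms. The explicit form \cite[Theorem 10]{TW} says that, for $0<\epsilon<1$ and all large $N$,
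\begin{equation}\label{eq:TWexplicit}
\PP\Big(\lambda_1(N)\le 4N^2e^{-\kappa\epsilon\sqrt N}\Big)\ge1-\epsilon,
\qquad \kappa:=\tfrac12\sqrt{\pi\log\cot(\pi/8)}\approx0.83 .
\end{equation}
The stochastic form \cite[Theorem 7]{TW} bounds $\lambda_1(N)$ in terms of the maximum of $|P|$ on the circle and concludes that, for $a>0$,
\begin{equation}\label{eq:TWbridge}
\liminf_{N\to\infty}\PP\Big(\lambda_1(N)\le 2N^2e^{-a\sqrt N}\Big)\ge\PP(I^*>a).
\end{equation}
Here $I^*$ is a functional of the Brownian bridge, defined in Section \ref{sec:stoch}.

Both proofs in \cite{TW} pass from $\V$ to $P$ through the formula for the entries of $\V^{-1}$, comparisons of norms and Hadamard's inequality. The proof of \eqref{eq:TWexplicit} continues with a random reflection of the nodes and the Littlewood--Offord theorem. The proof of \eqref{eq:TWbridge} continues with L\'evy's modulus of continuity, convergence of the empirical process in the Skorohod space, and a truncation of the logarithmic singularity.

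In this note we prove both forms without these tools. The equations $P(z_q)=0$ say that the transpose of $\V$ sends the coefficient vector of $P(z)-z^N$ to a unit vector. Jensen's inequality shows that this coefficient vector is long whenever the sum of the nodes is large. Together these two observations give, for all nodes on the unit circle,
\begin{equation}\label{eq:chain}
\lambda_1(N)\le\frac{2}{\|P\|_2^2}\le4\exp\big(-|z_1+\cdots+z_N|\big).
\end{equation}
The exponent $\sqrt N$ is thus the displacement of a planar random walk after $N$ steps. The central limit theorem turns \eqref{eq:chain} into \eqref{eq:TWexplicit}, with the smaller threshold $4e^{-\sqrt{\epsilon N}}$. For \eqref{eq:TWbridge} we need only identify a covariance, and this can be done with a sample consisting of a single point.

Several ingredients have precedents. The idea of bounding $\lambda_1(N)$ by the size of $P$ is taken from \cite{TW}. Lower bounds for the norm of an inverse Vandermonde matrix go back at least to Gautschi \cite{Gautschi}. Closest to the first inequality in \eqref{eq:chain} are the condition number estimates of Pan \cite[Corollaries 4.2 and 4.3]{Pan}, which involve the maximum and the coefficients of $P$ and are derived by inverting Cauchy matrices. Shah and Urschel \cite{SU} work instead with Lagrange polynomials and logarithmic potentials. The linear system that we use is the classical relation between a Vandermonde matrix and a companion matrix. The second inequality in \eqref{eq:chain} adapts the usual proof of Carath\'eodory's coefficient inequality. The identity behind it, which links power sums of the roots to $\log|P|$, is also the key step in Soundararajan's proof of the Erd\H{o}s--Tur\'an theorem \cite[Lemma 4]{Sound}. Finally, the multivariate central limit theorem was applied to $\log|P|$ in \cite[Theorem 2]{TWpoly}, where the link with the bridge is again made through the empirical process. Our contribution is the short route through these ideas, and no result of the papers above is assumed.

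Section \ref{sec:prelim} fixes the notation and recalls two textbook facts. Section \ref{sec:min} opens with the test vector argument. Its two subsections, which can be read in either order, prove the stochastic and the explicit form of the theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fourier Series}

Let $dm=dt/2\pi$ on $[0,2\pi)$. For a polynomial $Q$ we put
$$
\|Q\|_2^2:=\int|Q(e^{it})|^2\,dm(t),\qquad \|Q\|_\infty:=\max_{|z|=1}|Q(z)|.
$$
By Parseval's identity, $\|Q\|_2$ is the Euclidean norm of the coefficient vector of $Q$. We use the classical expansion, valid in $L^2(m)$,
\begin{equation}\label{eq:ell}
\ell(t):=\log|1-e^{it}|^2=-2\sum_{k\ge1}\frac{\cos kt}{k},
\end{equation}
which follows from the power series of $\log(1-re^{it})$ on letting $r\uparrow1$. The function $\ell$ is even and square integrable, with mean zero. Moreover,
\begin{equation}\label{eq:logP}
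\ell'(t)=\frac{\sin t}{1-\cos t},\qquad
\log|P(e^{it})|^2=\sum_{q=1}^N\ell(t-\theta_q).
\end{equation}

\subsection{Central Limit Theorem}

Let $Y_1,Y_2,\ldots$ be i.i.d.\ centered, square integrable random vectors in $\mathbb R^d$, and let $G$ be the centered Gaussian vector with the same covariance. Then $N^{-1/2}(Y_1+\cdots+Y_N)$ converges in distribution to $G$. In particular, for every open set $U\subset\mathbb R^d$,
\begin{equation}\label{eq:clt}
\liminf_{N\to\infty}\PP\Big(\frac{Y_1+\cdots+Y_N}{\sqrt N}\in U\Big)\ge\PP(G\in U)
\end{equation}
(see \cite[Section 29]{Bill}).

\section{Minimum Eigenvalue}\label{sec:min}

The following lemma contains all the linear algebra that we need.

\begin{lemma}\label{lem:test}
For all $z_1,\ldots,z_N$ on the unit circle, $\lambda_1(N)\le2/\|P\|_2^2$.
\end{lemma}

\begin{proof}
Write $P(z)=z^N+\sum_{j=0}^{N-1}c_jz^j$ and $c:=(c_0,\ldots,c_{N-1})^T$. Since $P(z_q)=0$,
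$$
(\V^Tc)_q=\frac1{\sqrt N}\sum_{j=0}^{N-1}c_jz_q^j=-\frac{z_q^N}{\sqrt N},
$$
so $\V^Tc$ is a unit vector. The square matrices $\V$ and $\V^T$ have the same singular values, and hence $\lambda_1(N)\|c\|^2\le1$. As $|c_0|=1$, we have $\|P\|_2^2=1+\|c\|^2\le2\|c\|^2$.
\end{proof}

\subsection{Stochastic Bound}\label{sec:stoch}

We first recall the objects that appear in \cite[Theorem 7]{TW}. Let $\Wc$ be the Brownian bridge on $[0,2\pi]$, that is, the continuous centered Gaussian process with\footnote{This is the normalization in which $\Wc$ is the limit of the uniform empirical process, as it is in the proof of \cite[Theorem 6]{TW}, on which \eqref{eq:TWbridge} rests. It equals $(2\pi)^{-1/2}$ times the bridge built from a standard Brownian motion on $[0,2\pi]$.}
\begin{equation}\label{eq:cov}
\EE\big(\Wc(s)\Wc(t)\big)=\frac{\min(s,t)}{2\pi}-\frac{st}{4\pi^2}.
\end{equation}
Extend it periodically, and let $\{\varphi_r\}_{r\ge0}$ enumerate the dyadic multiples of $2\pi$ in $[0,2\pi)$. Define
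\begin{equation}\label{eq:I}
I_\varphi:=\int_0^{2\pi}\big(\Wc(\varphi+s)-\Wc(\varphi)\big)\,\ell'(s)\,ds,
\qquad I^*:=\sup_{r\ge0}I_{\varphi_r},
\end{equation}
and
$$
T_N(\varphi):=\frac1{\sqrt N}\log|P(e^{i\varphi})|^2,
\qquad T_N^*:=\frac1{\sqrt N}\log\|P\|_\infty^2 .
$$
By continuity of $P$, we also have $T_N^*=\limsup_{r\to\infty}T_N(\varphi_r)$.

\begin{lemma}\label{lem:cov}
For each $\varphi$, the integral $I_\varphi$ converges absolutely almost surely. The family $\{I_\varphi\}$ is centered Gaussian and, with $\theta$ uniform on $[0,2\pi)$,
$$
\EE(I_\varphi I_\psi)=\EE\big(\ell(\varphi-\theta)\,\ell(\psi-\theta)\big).
$$
\end{lemma}

\begin{proof}
The process $X(t):=\mathbf 1_{\{\theta\le t\}}-t/2\pi$ on $[0,2\pi]$ is centered and also has covariance \eqref{eq:cov}. Extend it periodically and put $u:=(\theta-\varphi)\bmod2\pi$. Almost surely,
$$
X(\varphi+s)-X(\varphi)=\mathbf 1_{\{u\le s\}}-\frac s{2\pi},\qquad0<s<2\pi .
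$$
This increment, and therefore that of $\Wc$, has variance $\sigma(s)^2=\frac s{2\pi}(1-\frac s{2\pi})$. Since $|\ell'(s)|=O(\sigma(s)^{-2})$, we have $\int_0^{2\pi}\sigma(s)|\ell'(s)|\,ds<\infty$. Thus the integral in \eqref{eq:I} converges absolutely, almost surely and in $L^2$. So does the integral $J_\varphi$ obtained from it by replacing $\Wc$ with $X$, and Fubini's theorem gives $\EE(I_\varphi I_\psi)=\EE(J_\varphi J_\psi)$. The variables $I_\varphi$ are centered and jointly Gaussian, being $L^2$ limits of linear combinations of values of $\Wc$.

It remains to compute $J_\varphi$. Integrating by parts on $(0,u)$ and on $(u,2\pi)$, where the boundary terms at $0$ and $2\pi$ vanish, we get
$$
J_\varphi=-\frac u{2\pi}\,\ell(u)-\Big(1-\frac u{2\pi}\Big)\ell(u)+\int\ell\,dm=-\ell(u).
$$
As $\ell(u)=\ell(\varphi-\theta)$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:bridge}
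For all $z_1,\ldots,z_N$ on the unit circle,
\begin{equation}\label{eq:sup}
\lambda_1(N)\le2(N+1)\exp\big(-\sqrt N\,T_N^*\big).
\end{equation}
If the phases are i.i.d.\ uniform, then for every $a>0$,
\begin{equation}\label{eq:bridge}
\liminf_{N\to\infty}\PP\Big(\lambda_1(N)\le e^{-a\sqrt N}\Big)\ge\PP(I^*>a).
\end{equation}
\end{theorem}

\begin{proof}
The Cauchy--Schwarz inequality gives $\|P\|_\infty^2\le(N+1)\|P\|_2^2$, so \eqref{eq:sup} follows from Lemma \ref{lem:test}.

Fix $b>a$ and an integer $R\ge0$. By \eqref{eq:logP}, the vector $(T_N(\varphi_r))_{r\le R}$ is $N^{-1/2}$ times the sum of the i.i.d.\ centered vectors $(\ell(\varphi_r-\theta_q))_{r\le R}$. By Lemma \ref{lem:cov}, these have the covariance of the Gaussian vector $(I_{\varphi_r})_{r\le R}$. For large $N$ we have $2(N+1)e^{-b\sqrt N}\le e^{-a\sqrt N}$, so \eqref{eq:sup} and \eqref{eq:clt} give
$$
\liminf_{N\to\infty}\PP\Big(\lambda_1(N)\le e^{-a\sqrt N}\Big)
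\ge\liminf_{N\to\infty}\PP\Big(\max_{r\le R}T_N(\varphi_r)>b\Big)
\ge\PP\Big(\max_{r\le R}I_{\varphi_r}>b\Big).
$$
Now let $R\to\infty$ and then $b\downarrow a$.
\end{proof}

\begin{remark}
Theorem \ref{thm:bridge} contains both assertions of \cite[Theorem 7]{TW}. The first is \eqref{eq:sup} with the factor $2N^2$, which exceeds $2(N+1)$ for $N\ge2$. (The case $N=1$ must be excluded there, since then $\lambda_1=1$ and $\|P\|_\infty^2=4$.) The second is \eqref{eq:TWbridge}, which follows from \eqref{eq:bridge}.
\end{remark}

\subsection{Analytical Bound}\label{sec:anal}

For the explicit form we bound $P$ from below in terms of $S_N:=z_1+\cdots+z_N$.

\begin{lemma}\label{lem:jensen}
For all $z_1,\ldots,z_N$ on the unit circle,
$$
e^{|S_N|}\le\min\big\{2\|P\|_2^2,\ \|P\|_\infty^2\big\}.
$$
\end{lemma}

\begin{proof}
Write $S_N=|S_N|e^{i\alpha}$ and let $w(t):=1-\cos(t-\alpha)$. Then $0\le w\le2$, and $w\,dm$ is a probability measure. By \eqref{eq:ell} and \eqref{eq:logP},
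$$
\int\log|P(e^{it})|^2\,w(t)\,dm(t)=\sum_{q=1}^N\cos(\theta_q-\alpha)=|S_N|.
$$
Jensen's inequality gives $e^{|S_N|}\le\int|P(e^{it})|^2\,w(t)\,dm(t)$. The last integral is at most $2\|P\|_2^2$ and at most $\|P\|_\infty^2$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $z_1,\ldots,z_N$ on the unit circle,
\begin{equation}\label{eq:det}
\lambda_1(N)\le4e^{-|S_N|}.
\end{equation}
If the phases are i.i.d.\ uniform and $0<\epsilon<1$, then for all sufficiently large $N$,
\begin{equation}\label{eq:main}
\PP\Big(\lambda_1(N)\le4e^{-\sqrt{\epsilon N}}\ \text{ and }\ \|P\|_\infty^2\ge e^{\sqrt{\epsilon N}}\Big)\ge1-\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:test} and \ref{lem:jensen} give \eqref{eq:det}, and they show that the event in \eqref{eq:main} occurs whenever $|S_N|>\sqrt{\epsilon N}$. The vectors $(\cos\theta_q,\sin\theta_q)$ are centered with covariance $\frac12\mathbf I_2$. Hence, by \eqref{eq:clt},
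\[
\liminf_{N\to\infty}\PP\big(|S_N|>\sqrt{\epsilon N}\big)
\ge\frac1\pi\iint_{x^2+y^2>\epsilon}e^{-x^2-y^2}\,dx\,dy=e^{-\epsilon}>1-\epsilon .\qedhere
\]
\end{proof}

\begin{remark}
Since $\kappa\epsilon<\sqrt\epsilon$, Theorem \ref{thm:main} implies \eqref{eq:TWexplicit}. It also implies the accompanying bound for random polynomials \cite[Theorem 9]{TW}, whose threshold for $\|P\|_\infty^2$ is $\exp(\kappa'\epsilon\sqrt N)$ with $\kappa'=\frac12\sqrt\pi\,\log\cot(\pi/8)\approx0.78$.
\end{remark}

\begin{remark}
For an integer $k\ge1$, let $\alpha$ be an argument of $z_1^k+\cdots+z_N^k$ and use the weight $1-\cos(kt-\alpha)$ in the proof of Lemma \ref{lem:jensen}. This gives
$$
\lambda_1(N)\le4\exp\big(-|z_1^k+\cdots+z_N^k|/k\big).
$$
If the nodes are i.i.d.\ with a fixed non--uniform law on the circle, then $\EE(z_1^k)\ne0$ for some $k\ge1$. By the strong law of large numbers there is then a $\delta>0$, depending on the law, such that almost surely $\lambda_1(N)\le e^{-\delta N}$ for all large $N$.
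\end{remark}

\begin{thebibliography}{9}

\bibitem{Bill}
P. Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, 1995.

\bibitem{Gautschi}
W. Gautschi, On inverses of Vandermonde and confluent Vandermonde matrices III, \emph{Numer. Math.} 29 (1978), 445--450.

\bibitem{Pan}
V. Y. Pan, How bad are Vandermonde matrices?, \emph{SIAM J. Matrix Anal. Appl.} 37 (2016), 676--694. Numbering as in arXiv:1504.02118.

\bibitem{RD}
\O. Ryan and M. Debbah, Asymptotic behavior of random Vandermonde matrices with entries on the unit circle, \emph{IEEE Trans. Inf. Theory} 55 (2009); arXiv:0802.3570.

\bibitem{SU}
R. Shah and J. Urschel, On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices, arXiv:2604.15135 (2026).

\bibitem{Sound}
K. Soundararajan, Equidistribution of zeros of polynomials, \emph{Amer. Math. Monthly} 126 (2019), 226--236. Numbering as in arXiv:1802.06506.

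\bibitem{TW11}
G. H. Tucci and P. A. Whiting, Eigenvalue results for large scale random Vandermonde matrices with unit complex entries, \emph{IEEE Trans. Inf. Theory} 57 (2011), 3938--3954.

\bibitem{TW}
G. H. Tucci and P. A. Whiting, Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices, \emph{J. Theoret. Probab.} 27 (2014), 826--862. Numbering as in arXiv:1202.3184.

\bibitem{TWpoly}
G. H. Tucci and P. A. Whiting, Asymptotic results for random polynomials on the unit circle, \emph{Probab. Math. Statist.} 34 (2014), 181--197. Numbering as in arXiv:1211.3958.

\end{thebibliography}

\end{document}
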